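\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\off}{\mathrm{off}}

\title{Covariance in Nonlinear Recurrent Networks with Fixed Connectivity:\\ A Motif Criterion for Linear Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Hu proposed that a nonlinear recurrent network has the covariance matrix of a linear network with the same connections and independent noise. Existing derivations of this ansatz assume random connections, which leaves open whether it applies to a given wiring diagram. Here we answer that question on finite time intervals, for rate networks with smooth firing-rate functions, independent Gaussian noise and initial values, and any fixed connectivity $J$ of bounded operator norm. We define a motif coherence $\eps(J)$, which measures how strongly the paths of the network can tie a typical neuron to a single partner. Up to time $T$, the ansatz with neuron-specific gains has error at most $e^{c(1+T)}\eps(J)$ in normalized Frobenius norm. No stability, weak coupling or symmetry is assumed. Conversely, if the ansatz is asymptotically correct for all inputs, then $\eps(J)\to0$. The same condition characterizes the networks whose pairwise covariances are weak for all inputs. It holds for broad classes of partially symmetric, sparse, spatial and rotationally invariant networks, and it survives arbitrary bounded low-rank changes. We also prove the frequency-dependent ansatz in the stationary state, provided that the stationary law satisfies a Poincar\'e inequality and the single-neuron responses stay away from zero.
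\end{abstract}

\section{Introduction}

Recordings from thousands of neurons, together with increasingly complete wiring diagrams, make it possible to ask how the correlations in a particular circuit follow from its connections. For linear dynamics the answer is explicit. The covariance matrix is a sum over paths, or motifs, of the network \citep{Pernice,Trousdale,Hu13}, and its spectrum can be computed for random connections \citep{Hu22}. Neurons are nonlinear, however, and strongly coupled networks can be chaotic \citep{SCS}.

Building on the calculation of dimension by \citet{Clark23}, \citet{ShenHu} conjectured that the linear formula survives. They subtract from each firing rate a linear filter of the neuron's own current, and their ansatz says that the remainders act as uncorrelated noise. They tested it on several random ensembles and proposed a modified filter for partially symmetric connections. They left open a direct derivation and the extension to connectivity with motifs, spatial structure or heterogeneous degrees.

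The ansatz has since been derived for independent couplings by a cavity method \citep{Clark26} and by diagrams \citep{Wakhloo}. The work closest to ours is that of \citet{WM}. They obtain neuron-specific filters for a wide range of neuron models in an assumed stationary asynchronous state, with random couplings that may have a variance profile, partial symmetry and a low-rank mean. These are theoretical-physics derivations, and each uses the randomness of the couplings to decide which terms are negligible. Rigorous results do exist for nonlinear iterations on certain deterministic matrices \citep{DLS,WZF,Gorini}, but they describe empirical distributions of coordinates and not the $N\times N$ covariance. A measured or trained network comes without an ensemble. To our knowledge, it has not been determined which property of such a network makes the ansatz true.

We identify that property for rate networks whose connectivity has bounded operator norm. Theorem~\ref{thm:main} bounds the error of the ansatz on a finite time interval by a number $\eps(J)$ defined from the connectivity alone. Theorem~\ref{thm:iff} shows that three asymptotic statements are equivalent: $\eps(J)$ vanishes, the ansatz holds for all inputs, and pairwise covariances are weak for all inputs. Randomness is thus one way of obtaining weak pairwise correlations, and the ansatz needs nothing else from it.

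The proof combines two older ideas. The choice of filter is a dynamical version of the coherent potential condition of \citet{Soven}. It is related to local self-energies in lattice models \citep{Georges} and to the adaptive TAP approach of \citet{OW}. To control errors we apply a Poincar\'e inequality to the Jacobian of the dynamics, in the spirit of \citet{Chatterjee}. Our cavity step removes a neuron from the Jacobian while leaving the trajectory unchanged, so it uses no independence of the couplings.

Section~\ref{sec:model} defines the model. Section~\ref{sec:cov} states the error bound and Section~\ref{sec:iff} its converse. Section~\ref{sec:spec} treats the spectrum and, under additional hypotheses, the stationary state. Section~\ref{sec:ex} applies the criterion to specific network models. Proofs are in the appendices.

\section{Neural network model}\label{sec:model}

The currents of $N\ge3$ neurons obey
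\begin{equation}\label{eq:model}
\frac{dx_i}{dt}=-x_i+\sum_{j=1}^N J_{ij}\phi_j(x_j)+b_i(t)+\xi_i(t).
\end{equation}
We fix a constant $\Lambda\ge1$, which may be arbitrarily large, and assume the following.
\begin{itemize}
\item $J$ is a real, deterministic matrix with operator norm $\|J\|\le\Lambda$.
\item Each $\phi_i$ is $C^2$, with $|\phi_i'|\le1$ and $|\phi_i''|\le\Lambda$.
\item The inputs $b_i$ are deterministic and continuous. The $\xi_i$ are independent Gaussian white noises of amplitudes $\sigma_i\in[0,\Lambda]$.
\item The $x_i(0)$ are Gaussian and independent of each other and of $\xi$. They have arbitrary means and standard deviations in $[0,\Lambda]$.
\end{itemize}
The inputs and initial means may be chosen with full knowledge of $J$. The model includes noiseless networks with random initial values, and noisy networks started from any given state.

Brackets $\mean{\cdot}$ average over noise and initial values, never over $J$. We write $\Delta a=a-\mean a$ and $C^{aa'}(t,t')=\mean{\Delta a(t)\Delta a'(t')^\top}$, with $C^a=C^{aa}$. The off-diagonal part of a matrix $M$ is $M^\off$. Errors are measured by
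\[
\rms(f_i)=\Big(\frac1N\sum_i|f_i|^2\Big)^{1/2},\qquad
\|M\|_N=\Big(\frac1N\sum_{i,j}|M_{ij}|^2\Big)^{1/2}.
\]
Cross-covariances of size $N^{-1/2}$ contribute at order one to $\|\cdot\|_N$. An error that vanishes in this norm therefore resolves the small correlations that shape the spectrum. Unless stated otherwise, $c$ denotes a constant depending only on $\Lambda$, and $K=e^{c(1+T)}$. Both may change from line to line.

It is convenient to integrate \eqref{eq:model} as
\begin{equation}\label{eq:int}
x=u+A\phi,\qquad (Af)(t)=\int_0^te^{-(t-s)}Jf(s)\,ds,
\end{equation}
where $u$ is the solution for $J=0$. The process $u$ is Gaussian, and its covariance $U(t,t')$ is diagonal and bounded by $\Lambda^2$. A \emph{filter} is an operator
\[
(Vf)(t)=V_0(t)f(t)+\int_0^tV(t,s)f(s)\,ds,
\]
with instantaneous part $V_0$ and kernel $V(t,s)$. For a function $F(t,t')$, the expression $VFV'^\top$ means that $V$ acts on the first time argument and $V'$ on the second.

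\section{Covariance matrix at fixed connectivity}\label{sec:cov}

\subsection{Effective noise and the equivalent linear network}

Let $D(t)=\diag(\phi_i'(x_i(t)))$. By \eqref{eq:int}, the derivatives of $x$ and $\phi$ with respect to $u$ are the random filters
\[
R=(I-AD)^{-1}\qquad\text{and}\qquad DR.
\]
Define the dynamic gain and the effective noise of neuron $i$ by
\begin{equation}\label{eq:beta}
\beta_i=\mean{D_iR_{ii}}\mean{R_{ii}}^{-1},\qquad
\zeta_i=\Delta\phi_i-\beta_i\Delta x_i .
\end{equation}
The filter $\beta_i$ converts the mean response of the current to the neuron's own input into the mean response of the rate. It is the neuron-by-neuron, time-domain version of the ratio $S^\phi/S^x$ proposed by \citet{ShenHu}. Put $\beta=\diag(\beta_i)$ and $Z=\diag(C^\zeta_{ii})$. Both are determined by single-neuron statistics of the nonlinear network.

The \emph{equivalent linear network} is
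\begin{equation}\label{eq:lin}
\bar x=\Delta u+A\bar\phi,\qquad \bar\phi=\beta\bar x+\bar\zeta,
\end{equation}
where $\bar\zeta$ is a centered Gaussian process with covariance $Z$, independent of $u$. Its covariances $\bar C^{aa'}$ are explicit. In particular,
\begin{equation}\label{eq:ansatz}
\begin{aligned}
\bar C^\phi&=(I-\beta A)^{-1}\,(Z+\beta U\beta^\top)\,(I-\beta A)^{-\top},\\
\bar C^x&=(I-A\beta)^{-1}\,(U+AZA^\top)\,(I-A\beta)^{-\top}.
\end{aligned}
\end{equation}

\subsection{Motif coherence and the error of the ansatz}

A \emph{motif matrix} of length $n\ge0$ is a product
\begin{equation}\label{eq:motif}
W=G_0J_1G_1J_2\cdots J_nG_n,\qquad
(J_1,\dots,J_n)=(J,\dots,J,J^\top,\dots,J^\top),
\end{equation}
where the $G_k$ are diagonal with entries in $[-1,1]$. Either block of factors may be empty. The entry $W_{ij}$ sums over pairs of directed paths that lead from a common source to $i$ and to $j$, with a gain at each neuron visited. For any matrix, let
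\[
r_i(M)=\max_{j\ne i}|M_{ij}|,\qquad r(M)=\rms(r_i(M)).
\]
Then $r$ is a seminorm, and $r(M)\le\|M\|_N\le\|M\|$. The \emph{motif coherence} is
\begin{equation}\label{eq:eps}
\eps(J)=\sup_{n\ge1}\ \sup_{W\text{ of length }n}\ \frac{r(W)}{(2\Lambda)^{n}}.
\end{equation}
It is small when no choice of gains gives a typical neuron a dominant partner through short paths. For independent Gaussian couplings, $\eps(J)=O(\sqrt{\log N/N})$ with high probability (Section~\ref{sec:ex}).

\begin{theorem}\label{thm:main}
For every network satisfying the assumptions of Section~\ref{sec:model}, all $t,t'\in[0,T]$ and all $a,a'\in\{x,\phi\}$,
\[
\|C^{aa'}(t,t')-\bar C^{aa'}(t,t')\|_N\le e^{c(1+T)}\,\eps(J),
\]
where $c$ depends only on $\Lambda$. The same bound holds for $C^\zeta(t,t')^\off$, for $C^{\zeta u}(t,t')$, and for the kernel of $\mean R-(I-A\beta)^{-1}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound does not depend on the inputs, and it allows nearby trajectories to separate exponentially. It remains small up to a time proportional to $\log(1/\eps)$.

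The mechanism is as follows. The sensitivity of $\zeta_i$ to any perturbation is the product of two factors. One is local to neuron $i$ and has mean zero by \eqref{eq:beta}. The other carries the perturbation to $i$ through the rest of the network. When $\eps$ is small, this second factor is nearly deterministic, so the product has mean close to zero.

\section{Linear equivalence and weak pairwise correlations}\label{sec:iff}

The motif condition cannot be weakened if the ansatz is to hold for all inputs.

\begin{theorem}\label{thm:iff}
Let $J_N$ be a sequence of $N\times N$ matrices with $\|J_N\|\le\Lambda$. The following statements are equivalent as $N\to\infty$.
\begin{enumerate}
\item[(a)] $\eps(J_N)\to0$.
\item[(b)] For every sequence of networks on $J_N$ as in Section~\ref{sec:model}, all fixed $t,t'$ and all $a,a'\in\{x,\phi\}$, we have $\|C^{aa'}(t,t')-\bar C^{aa'}(t,t')\|_N\to0$.
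\item[(c)] For every such sequence of networks and all fixed $t,t'$, we have $r(C^x(t,t'))\to0$.
\end{enumerate}
In (b) and (c) it suffices to consider $\phi_i=\tanh$ and $\sigma_i=0$, with a common initial variance and arbitrary inputs and initial means.
\end{theorem}

Statement (c) says only that a typical neuron has no partner with which its covariance stays of order one. Statement (b) specifies all of these small covariances to leading order in mean square. On a given wiring diagram, the first property for all inputs thus forces the second. The converse is proved in Appendix~\ref{app:iff}. For small fluctuations, $C^\zeta_{ij}$ is proportional to the square of the covariance of the currents, and suitable inputs make that covariance reveal any chosen motif.

Small synapses alone do not suffice. Index the neurons by $p\in\mathbb F_2^k$ and take the Hadamard matrix $J_{pq}=N^{-1/2}(-1)^{p\cdot q}$. For $z\ne0$ and $G=\diag((-1)^{z\cdot q})$, the motif $JGJ^\top$ is the permutation $p\mapsto p+z$. Hence $\eps(J)\ge(2\Lambda)^{-2}$, and the ansatz fails for some input. This is consistent with the universality results of \citet{DLS} and \citet{Gorini}, which do not cover arbitrary inputs adapted to the matrix.

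\section{Covariance spectrum}\label{sec:spec}

\subsection{Finite observation windows}

Integrating Theorem~\ref{thm:main} and applying the Hoffman--Wielandt inequality gives the spectrum.

\begin{corollary}
Let $\mu$ be a complex measure on $[0,T]$ of total variation at most $1+T$, and let $a\in\{x,\phi\}$. Under the assumptions of Section~\ref{sec:model}, the ordered covariance eigenvalues $\lambda_i$ of $\int\Delta a\,d\mu$ and $\bar\lambda_i$ of $\int\bar a\,d\mu$ satisfy $\rms(\lambda_i-\bar\lambda_i)\le K\eps(J)$.
\end{corollary}

A point mass gives the equal-time spectrum, and $d\mu=T^{-1/2}e^{-\mathrm i\omega t}dt$ gives the windowed spectrum at frequency $\omega$. If $T$ is fixed, $\eps\to0$ and the mean eigenvalue stays bounded below, the normalized participation ratios also agree in the limit.

\subsection{Stationary frequency-dependent covariance}

We do not expect a condition on motifs alone to control infinite times. A rank-one excitatory network has vanishing coherence, yet it can choose between two macroscopic states. We exclude such slow collective modes by a hypothesis on the stationary law.

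Let $b$ be constant and $\sigma_i=\sigma>0$. Replace the Gaussian initial values by an invariant law $\pi$ of \eqref{eq:model}, and assume the Poincar\'e inequality
\begin{equation}\label{eq:PI}
\Var_\pi f\le C_\pi\int|\nabla f|^2\,d\pi\qquad\text{for all Lipschitz }f.
\end{equation}
The self-responses and cross-spectra are
\[
S_i^a(\omega)=\int_0^\infty e^{-\mathrm i\omega\tau}\Big\langle\frac{\partial a_i(\tau)}{\partial x_i(0)}\Big\rangle d\tau,\qquad
C^{aa'}(\omega)=\int_{-\infty}^\infty e^{-\mathrm i\omega\tau}C^{aa'}(\tau,0)\,d\tau .
\]
These integrals converge under \eqref{eq:PI}. Set $\beta(\omega)=\diag(S_i^\phi(\omega)/S_i^x(\omega))$, let $C^\zeta(\omega)$ be the cross-spectral matrix of $\phi-\beta(\omega)x$ at frequency $\omega$, and put
\[
J_{\rm e}=\frac{\beta(\omega)J}{1+\mathrm i\omega},\qquad
\Sigma=\diag\Big(C^\zeta_{ii}(\omega)+\frac{\sigma^2|\beta_i(\omega)|^2}{1+\omega^2}\Big).
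\]

\begin{theorem}\label{thm:stat}
In this stationary setting, assume \eqref{eq:PI} and suppose that $|S_i^x(\omega)|\ge\delta>0$ for all $i$. There are $c,\alpha,s_0>0$, depending only on $\Lambda,\sigma,C_\pi,\delta$, with the following properties.
\begin{enumerate}
\item[(i)] $\|C^\zeta(\omega)^\off\|_N\le c\,\eps(J)^\alpha$.
\item[(ii)] At most $c\,\eps(J)^{2\alpha}N$ singular values of $I-J_{\rm e}$ are smaller than $s_0$.
\item[(iii)] If $(I-J_{\rm e})^+$ is the pseudoinverse with those singular values discarded, then
\[
\big\|C^\phi(\omega)-(I-J_{\rm e})^+\,\Sigma\,(I-J_{\rm e})^{+\dagger}\big\|_N\le c\,\eps(J)^\alpha .
\]
\end{enumerate}
If $\|J\|<1$, the hypotheses hold with $C_\pi=\sigma^2/(2-2\|J\|)$ and $\delta=1/(2\sqrt{1+\omega^2})$.
\end{theorem}

The proof is in Appendix~\ref{app:stat}. When $I-J_{\rm e}$ is invertible, using its true inverse changes the formula in (iii) by a matrix of rank $O(\eps^{2\alpha}N)$. Thus, if $\eps\to0$ with the other constants fixed, the ansatz gives the correct limiting eigenvalue distribution. Inequality \eqref{eq:PI} concerns the relaxation of distributions and does not require individual trajectories to be stable. We have not verified it for chaotic networks.

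\section{Applications to specific network models}\label{sec:ex}

For a random network model, only $\eps(J)$ remains to be estimated. The next result does this uniformly over all gains (Appendix~\ref{app:ens}).

\begin{proposition}\label{prop:ens}
Suppose the law of $J$ is invariant under conjugation by diagonal sign matrices of determinant one. Suppose also that $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-\nu t^2}$ for every $t>0$ and every function $f(J)$ that is $1$-Lipschitz in Frobenius norm. Then, with probability at least $1-e^{-N}-\mathbb P(\|J\|>\Lambda)$,
\[
\|J\|\le\Lambda\qquad\text{and}\qquad\eps(J)\le c\sqrt{\log N/\nu}.
\]
\end{proposition}

\subsection{Sparse, spatial and heterogeneous networks}

Let $J$ be a centered Gaussian matrix, independent across unordered pairs $\{i,j\}$, with any correlation between $J_{ij}$ and $J_{ji}$. Suppose the variances are at most $1/d$ and have bounded row and column sums. Gaussian concentration gives $\nu=d/4$.

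For independent Gaussian entries, \citet{BvH} bound the expected norm by a constant times the square root of the largest row or column variance sum, plus a constant times $\sqrt{\log N/d}$. We apply this to the two triangular parts of $J$. It follows that $\eps(J)=O(\sqrt{\log N/d})$ with high probability when $d\gg\log N$ and $\Lambda$ is large enough. The variance pattern is otherwise free. It may encode a sparse graph, distance dependence, cell types or heterogeneous degrees.

\subsection{Prescribed spectra and learned structure}

Let $J=OMO^\top$, where $O$ is uniform on $SO(N)$ and $M$ is any real matrix with $\|M\|\le\Lambda$. The eigenvalues and the degree of non-normality are arbitrary. Concentration on $SO(N)$ \citep{Ledoux} gives $\nu\ge N/c$, so $\eps(J)=O(\sqrt{\log N/N})$ with high probability.

For any two matrices of norm at most $\Lambda$, replacing the factors in \eqref{eq:motif} one at a time gives
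\[
|\eps(J')-\eps(J)|\le\|J'-J\|_N .
\]
A change of rank $k$ therefore adds at most $2\Lambda\sqrt{k/N}$ to the coherence. The change may depend on $J$ in any way, as it does after training.

\subsection{Partially symmetric connections and scalar gain}

In the setting of \citet{ShenHu}, a single filter serves for all neurons.

\begin{corollary}\label{cor:hom}
Let $J$ be centered Gaussian with entry variance $g^2/N$, correlation $\kappa\in[-1,1]$ between reciprocal entries, and no other correlations. Take $\Lambda$ sufficiently large in terms of $g$. Assume a common odd $\phi$, a common $\sigma\ge0$, $b=0$, and centered initial values of common variance. Then there are a nonrandom scalar filter $\beta_*$ and a nonrandom scalar covariance $Z_*$, which may depend on $N$, such that the linear network with $\beta=\beta_*I$ and $Z=Z_*I$ satisfies
\[
\mathbb E_J\big[\|C^{aa'}(t,t')-\bar C^{aa'}_*(t,t')\|_N\,;\ \|J\|\le\Lambda\big]\le K\sqrt{\log N/N}\qquad(t,t'\le T).
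\]
\end{corollary}

This proves the finite-time form of their generalized ansatz, at every coupling strength and every degree of symmetry.

\section{Discussion}

For connectivity of bounded norm and finite observation times, linear equivalence for all inputs is a property of the wiring diagram. It holds exactly when no weighted motif gives a typical neuron a dominant partner. The path expansions of linear theory then apply to the nonlinear network, with the gains and noise given by \eqref{eq:beta}. The results also bear on the interpretation of data. Agreement with a linear covariance formula shows neither that a circuit is nearly linear nor that it is randomly wired.

The results have four limits. The norm bound excludes tightly balanced excitatory and inhibitory networks, whose mean connectivity has diverging norm. The normalized Frobenius norm controls the eigenvalue distribution but not individual outliers. We take $\beta_i$ and $Z_i$ to be single-neuron statistics of the network and do not derive closed equations for them. Finally, the stationary result is conditional when $\|J\|\ge1$. Verifying its two hypotheses for structured chaotic networks is the natural next problem.

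\begin{thebibliography}{99}\small
\bibitem[Bandeira and van Handel(2016)]{BvH} Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.
\bibitem[Chatterjee(2009)]{Chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.
\bibitem[Clark(2026)]{Clark26} Clark, D.~G. (2026). Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.
\bibitem[Clark et~al.(2023)]{Clark23} Clark, D.~G., Abbott, L.~F., and Litwin-Kumar, A. (2023). Dimension of activity in random neural networks. \emph{Phys. Rev. Lett.} 131, 118401.
\bibitem[Dudeja et~al.(2023)]{DLS} Dudeja, R., Lu, Y.~M., and Sen, S. (2023). Universality of approximate message passing with semi-random matrices. \emph{Ann. Probab.} 51. arXiv:2204.04281.
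\bibitem[Georges et~al.(1996)]{Georges} Georges, A., Kotliar, G., Krauth, W., and Rozenberg, M.~J. (1996). Dynamical mean-field theory of strongly correlated fermion systems and the limit of infinite dimensions. \emph{Rev. Mod. Phys.} 68, 13--125.
\bibitem[Gorini et~al.(2026)]{Gorini} Gorini, N., Jones, C., Kunisky, D., and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
\bibitem[Hu and Sompolinsky(2022)]{Hu22} Hu, Y. and Sompolinsky, H. (2022). The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. \emph{PLoS Comput. Biol.} 18, e1010327.
\bibitem[Hu et~al.(2013)]{Hu13} Hu, Y., Trousdale, J., Josi\'c, K., and Shea-Brown, E. (2013). Motif statistics and spike correlations in neuronal networks. \emph{J. Stat. Mech.}, P03012.
\bibitem[Ledoux(2001)]{Ledoux} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
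\bibitem[Nourdin and Peccati(2012)]{NP} Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem[Opper and Winther(2001)]{OW} Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E} 64, 056131.
\bibitem[Pernice et~al.(2011)]{Pernice} Pernice, V., Staude, B., Cardanobile, S., and Rotter, S. (2011). How structure determines correlations in neuronal networks. \emph{PLoS Comput. Biol.} 7, e1002059.
\bibitem[Shen and Hu(2025)]{ShenHu} Shen, X. and Hu, Y. (2025). Covariance spectrum in nonlinear recurrent neural networks: a near-critical effective connection strength throughout chaos. arXiv:2508.05288.
\bibitem[Sompolinsky et~al.(1988)]{SCS} Sompolinsky, H., Crisanti, A., and Sommers, H.~J. (1988). Chaos in random neural networks. \emph{Phys. Rev. Lett.} 61, 259--262.
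\bibitem[Soven(1967)]{Soven} Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. \emph{Phys. Rev.} 156, 809--813.
\bibitem[Trousdale et~al.(2012)]{Trousdale} Trousdale, J., Hu, Y., Shea-Brown, E., and Josi\'c, K. (2012). Impact of network structure and cellular response on spike time correlations. \emph{PLoS Comput. Biol.} 8, e1002408.
\bibitem[Wakhloo(2026)]{Wakhloo} Wakhloo, A.~J. (2026). Solution of a chaotic neural network at fixed connectivity. arXiv:2604.24141.
\bibitem[Wakhloo and Mizera(2026)]{WM} Wakhloo, A.~J. and Mizera, S. (2026). Connectivity from activity in spiking neural networks. arXiv:2611.21592.
\bibitem[Wang et~al.(2024)]{WZF} Wang, T., Zhong, X., and Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.} 34.
\end{thebibliography}

\appendix

\section{Proof of the error bound}\label{app:main}

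Write $\eps=\eps(J)$. Call a filter \emph{tame} if $\|V_0(t)\|\le c$ and $\|V(t,s)\|\le ce^{c(t-s)}$, with a deterministic $c$. Sums, products, entries and averages of tame filters are tame. If $V_0=I$, the Neumann series bounds the kernel of $V^{-1}$ by $ce^{2c(t-s)}$, so the inverse is tame too. In particular, $A$, $R$, $\beta$, $(I-A\beta)^{-1}$ and $(I-\beta A)^{-1}$ are well defined and tame. On $[0,T]$ their kernels are bounded by $K$.

\subsection{Motifs with one neuron removed}

\begin{lemma}\label{lem:remove}
Let $W$ be a motif matrix of length $n$. Let $W^{(i)}$ be obtained by setting the $i$th entry to zero in some of its diagonal factors. Then $\rms(r_i(W^{(i)}))\le3(2\Lambda)^n\eps$.
\end{lemma}

\begin{proof}
Call the modified factors $G_k'$, and let $W_{>k}$ be the part of $W$ to the right of $G_k$. Then
\[
W-W^{(i)}=\sum_{k=0}^nG_0'J_1\cdots G_{k-1}'J_k\,(G_k-G_k')\,W_{>k}.
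\]
Each $G_k-G_k'$ is $e_ie_i^\top$ times a number in $[-1,1]$. Row $i$ of the $k$th term is therefore row $i$ of $W_{>k}$ times a number of modulus at most $\Lambda^k$. Since $W_{>k}$ is a motif of length $n-k$ that does not depend on $i$,
\[
\rms(r_i(W^{(i)}))\le(2\Lambda)^n\eps+\sum_{k=0}^n\Lambda^k(2\Lambda)^{n-k}\eps\le3(2\Lambda)^n\eps.\qedhere
\]
\end{proof}

Consider two coupled copies $x,\tilde x$ of the process, with the same law. A tilde marks quantities computed from $\tilde x$. We call the pair \emph{admissible} if
\begin{equation}\label{eq:adm}
\mean{(\Delta f)^2}^{1/2}\le K\sum_{k=1}^p\mean{|\nabla_{y_k}f|^2}^{1/2}
\end{equation}
whenever $f(y_1,\dots,y_p)$ is $C^1$ with bounded gradient and each $y_k$ is $x(t_k)$ or $\tilde x(t_k)$ for some $t_k\le T$.

Fix deterministic unit vectors $v^1,\dots,v^N$ with $v^i_i=0$. No constant below depends on this choice. We will use the identity
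\begin{equation}\label{eq:dual}
\|M^\off\|_N=\sup_{v^1,\dots,v^N}\rms(e_i^\top Mv^i).
\end{equation}
For random scalars $f_1,\dots,f_N$, put $\|f\|_*=\mean{N^{-1}\sum_if_i^2}^{1/2}$. Let $D^{(i)}$ be $D$ with its $i$th entry set to zero. The other entries are still evaluated along the original trajectory.

\begin{lemma}\label{lem:conc}
Let the pair be admissible. Let $W$ be a motif of length $n$ whose diagonal factors are products of deterministic diagonal contractions and, in total, $p$ random factors $D(t_k)$ or $\tilde D(t_k)$. Form $W^{(i)}$ by setting the $i$th entry of every random factor to zero, and let $f_i=e_i^\top W^{(i)}v^i$. Then $\|\Delta f\|_*\le Kp(2\Lambda)^n\eps$.
\end{lemma}

\begin{proof}
Let $W_-^{(i)}$ and $W_+^{(i)}$ be the products to the left and right of the $k$th random factor, of lengths $m$ and $n-m$. The derivative of $f_i$ with respect to $y_{k,l}$ is zero for $l=i$. For $l\ne i$ it equals
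\[
(W_-^{(i)})_{il}\,\phi_l''(y_{k,l})\,(W_+^{(i)}v^i)_l .
\]
Hence $|\nabla_{y_k}f_i|\le\Lambda^{n-m+1}r_i(W_-^{(i)})$. Lemma~\ref{lem:remove} applies to every realization of the trajectories and gives $\rms(|\nabla_{y_k}f_i|)\le3\Lambda(2\Lambda)^n\eps$. Now use \eqref{eq:adm} and Minkowski's inequality.
\end{proof}

\subsection{Cancellation in the sensitivity of the effective noise}

\begin{proposition}\label{prop:core}
Let the pair be admissible, and let $U(t,t')$ be any deterministic, continuous, diagonal kernel bounded by $K$. Put $X=(D-\beta)R$ and $E=\mean X$. Then $E$ has no instantaneous part, and for all times in $[0,T]$,
\[
\|E(t,s)\|_N\le K\eps,\qquad \|\mean{XU\tilde X^\top}(t,t')^\off\|_N\le K\eps .
\]
\end{proposition}

\begin{proof}
Call a family of scalar kernels $f_i$ \emph{small} if $\|f(t,t')\|_*\le K\eps$ at all times. By the inequalities of Jensen and Minkowski, smallness is preserved by averaging. It is also preserved by composition, on either side, with random tame scalar filters or with random kernels bounded by $K$.

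Let $R^{(i)}=(I-AD^{(i)})^{-1}$, $B=RA$ and $B^{(i)}=R^{(i)}A$. The resolvent identity reads
\begin{equation}\label{eq:res}
R=R^{(i)}+B^{(i)}e_i\,D_i\,e_i^\top R .
\end{equation}
Its $i$th row gives $e_i^\top R=(1-B^{(i)}_{ii}D_i)^{-1}e_i^\top R^{(i)}$. Since $R^{(i)}e_i=e_i$, the first factor equals $R_{ii}$. Together with \eqref{eq:beta}, this yields
\begin{equation}\label{eq:factor}
e_i^\top X=X_{ii}\,e_i^\top R^{(i)},\qquad\mean{X_{ii}}=0 .
\end{equation}

Define three scalar families:
\begin{align*}
L_i&=e_i^\top R^{(i)}v^i,\\
Y_i&=(v^i)^\top(\tilde D^{(i)}-\beta)\tilde B^{(i)}e_i,\\
F_i&=e_i^\top R^{(i)}\,U\,\big[(v^i)^\top(\tilde D^{(i)}-\beta)\tilde R^{(i)}\big]^\top .
\end{align*}
The first two are filters with no instantaneous part, and the third is a function of two times.

Expand the resolvents in Neumann series. At fixed times each family becomes a sum of integrals of the expressions in Lemma~\ref{lem:conc}, after transposition in the case of $Y_i$. The factors $\beta$ and $U$ contribute deterministic diagonal matrices bounded by $K$. Terms with $n$ factors $J$ and $m$ factors $J^\top$ have at most $n+m+1$ random factors. By time ordering, their total weight is at most $Kw_nw_m$, where $w_0=1$ and $w_n=(1+T)^n/(n-1)!$. Since
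\begin{equation}\label{eq:sum}
\sum_{n,m\ge0}(n+m+1)(2\Lambda)^{n+m}w_nw_m\le K,
\end{equation}
the families $\Delta L_i$, $\Delta Y_i$ and $\Delta F_i$ are small.

\emph{Step 1: the mean sensitivity.} The instantaneous part of $X$ is $D-\mean D$, which has mean zero. By \eqref{eq:factor}, $E_{ii}=0$ and
\[
e_i^\top Ev^i=\mean{X_{ii}L_i}=\mean{X_{ii}\,\Delta L_i}.
\]
This is small for every choice of the $v^i$, so \eqref{eq:dual} gives the first bound.

\emph{Step 2: $Y_i$ is small.} Multiplying \eqref{eq:res} by $Ae_i$ gives $Be_i=B^{(i)}e_i(1+D_iB_{ii})$. Because $v_i^i=0$, it follows that $(v^i)^\top\tilde XAe_i=Y_i(1+\tilde D_i\tilde B_{ii})$. Taking averages,
\[
\mean{Y_i}\,\mean{1+\tilde D_i\tilde B_{ii}}=(v^i)^\top EAe_i-\mean{\Delta Y_i\,\tilde D_i\tilde B_{ii}} .
\]
The first term on the right has root mean square at most $\|(EA)(t,s)\|_N$, which is at most $K\eps$ by Step 1. The second term is small too. The filter $\mean{1+\tilde D_i\tilde B_{ii}}$ has instantaneous part $1$, and hence a tame inverse. Thus $\mean{Y_i}$ is small, and so is $Y_i$.

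\emph{Step 3: two sensitivities.} By \eqref{eq:res},
\[
(v^i)^\top\tilde X=(v^i)^\top(\tilde D^{(i)}-\beta)\tilde R^{(i)}+Y_i\,e_i^\top\tilde D\tilde R .
\]
Let $Q_i=(XU(\tilde D\tilde R)^\top)_{ii}$, a kernel bounded by $K$. Using \eqref{eq:factor} once more,
\[
e_i^\top\mean{XU\tilde X^\top}v^i=\mean{X_{ii}\,\Delta F_i}+\mean{Q_iY_i^\top}.
\]
Both terms are small, and \eqref{eq:dual} gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $u'$ be an independent copy of $u$. For $\rho\in[0,1]$, set $\tilde u=\mean u+\rho\,\Delta u+\sqrt{1-\rho^2}\,\Delta u'$. For continuously differentiable functionals with bounded derivatives, the Gaussian covariance identity states that
\begin{equation}\label{eq:gauss}
\mean{\Delta f(u)\,\Delta g(u)^\top}=\int_0^1\mean{f'(u)\,U\,g'(\tilde u)^\top}\,d\rho
\end{equation}
\citep[Chapter 2]{NP}. It applies to $x$, $\phi$ and $\zeta$, whose derivatives with respect to $u$ are $R$, $DR$ and $X$. In particular, all their covariances have operator norm at most $K$.

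Let $\tilde x$ be the solution driven by $\tilde u$. Since $R$ is tame and $\|U\|\le\Lambda^2$, the vectors $x(t)$ and $\tilde x(t)$ are $K$-Lipschitz functions of the underlying standard Gaussian sources, in the Cameron--Martin norm. The Gaussian Poincar\'e inequality and the chain rule give \eqref{eq:adm}, uniformly in $\rho$. By \eqref{eq:gauss},
\[
C^{\zeta u}=EU,\qquad C^\zeta=\int_0^1\mean{XU\tilde X^\top}\,d\rho .
\]
Proposition~\ref{prop:core} now bounds $C^{\zeta u}$ and $(C^\zeta)^\off$. Thus every block of the joint covariance of $(\Delta u,\zeta)$ is within $K\eps$ of the corresponding block for $(\Delta u,\bar\zeta)$.

The pair $(\Delta x,\Delta\phi)$ satisfies \eqref{eq:lin} exactly, with $\zeta$ in place of $\bar\zeta$. So the same deterministic tame filter maps $(\Delta u,\zeta)$ to $(\Delta x,\Delta\phi)$ and $(\Delta u,\bar\zeta)$ to $(\bar x,\bar\phi)$. This filter enlarges the covariance error by at most a factor $K$.

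Finally, averaging $R=I+ADR$ gives $\mean R=I+A\beta\mean R+AE$. Hence $\mean R-(I-A\beta)^{-1}=(I-A\beta)^{-1}AE$, which obeys the same bound. \qed

\section{Proof of the equivalence of the three conditions}\label{app:iff}

Theorem~\ref{thm:main} shows that (a) implies (b). By \eqref{eq:gauss}, $C^x=\int_0^1\mean{RU\tilde R^\top}d\rho$. Expanding this in motifs and using \eqref{eq:sum} gives $r(C^x)\le K\eps$, so (a) implies (c). We now assume (b) or (c) for noiseless $\tanh$ networks and deduce (a).

\subsection{Small fluctuations around a prescribed trajectory}

Prescribe a smooth diagonal matrix $D^\circ(t)$ with entries in $[1/4,3/4]$. Define $x_i^\circ(t)>0$ by $\tanh'x_i^\circ=D_i^\circ$. Then $q_i=\tanh''x_i^\circ$ satisfies $|q_i|\ge1/4$. Choose
\[
b=\dot x^\circ+x^\circ-J\tanh x^\circ,\qquad x(0)=x^\circ(0)+\eta w,
\]
where $w$ is a standard Gaussian vector and $0<\eta\le1$. At $\eta=0$ the trajectory is $x^\circ$. The matrix $\Phi(t)=\partial x(t)/\partial x(0)$ solves $\dot\Phi=(-I+JD)\Phi$. Let $\Phi^\circ$ be its value at $\eta=0$, and put
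\[
y=\Phi^\circ w,\qquad C^\circ(t,t')=\Phi^\circ(t)\Phi^\circ(t')^\top .
\]
We claim that as $\eta\to0$, in $\|\cdot\|_N$ and uniformly in $N$,
\begin{equation}\label{eq:small}
\eta^{-2}C^x(t,t')\to C^\circ(t,t'),\qquad
\eta^{-4}C^\zeta(t,t')\to\Big(\tfrac12\,q_i(t)q_j(t')\,C^\circ_{ij}(t,t')^2\Big)_{ij}.
\end{equation}

We use the norms $\|M\|_p=\mean{N^{-1}\operatorname{tr}|M|^p}^{1/p}$, which satisfy H\"older's inequality. Gronwall's inequality gives $|x-x^\circ|\le K\eta|w|$. It follows that $\|D-D^\circ\|_2$ and $\|\Phi-\Phi^\circ\|_2$ are at most $K\eta$. With \eqref{eq:gauss}, this proves the first limit.

For the second limit, note that $\partial\zeta/\partial w=\eta(D-\beta)\Phi$ and
\[
\beta_i-\mean{D_i}=\mean{\Delta D_i\,\Delta R_{ii}}\mean{R_{ii}}^{-1}.
\]
Both $D_i(t)$ and $R_{ii}(t,s)$ are $K\eta$-Lipschitz in $w$. The kernel of this difference is therefore at most $K\eta^2$ for every $i$.

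The variables $\eta^{-1}\Delta D_i$ and $q_iy_i$ are centered and $K$-Lipschitz in $w$, so their eighth moments are bounded. The vector of their differences has Jacobian $\diag(\tanh''x_i)\Phi-\diag(q_i)\Phi^\circ$, whose $\|\cdot\|_2$ norm is at most $K\eta$. The Gaussian Poincar\'e inequality gives $\|\eta^{-1}\Delta D-\diag(q_iy_i)\|_2\le K\eta$. Consequently
\[
\eta^{-1}(D-\beta)\Phi-\diag(q_iy_i)\Phi^\circ
\]
is $O(\eta)$ in $\|\cdot\|_1$ and bounded in $\|\cdot\|_8$. By interpolation it tends to zero in $\|\cdot\|_4$, uniformly in $N$. Inserting this in \eqref{eq:gauss} and using $\mean{y_i(t)\tilde y_j(t')}=\rho\,C^\circ_{ij}(t,t')$ proves \eqref{eq:small}.

If (c) holds, the first limit gives
\begin{equation}\label{eq:C0}
r(C^\circ(t,t'))\to0\qquad(N\to\infty).
\end{equation}
If (b) holds, then $\|(C^\zeta)^\off\|_N\to0$ for each fixed $\eta$. This follows by dominated convergence from $\zeta=\Delta\phi-\beta\Delta x$ and $\bar\zeta=\bar\phi-\beta\bar x$. The second limit in \eqref{eq:small} then gives $N^{-1}\sum_{i\ne j}(C^\circ_{ij})^4\to0$. This sum bounds $r(C^\circ)^4$, so \eqref{eq:C0} holds in this case too. In both cases it holds for every sequence of prescribed gains $D^\circ$.

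\subsection{Isolating a motif}

Let $\mathcal N$ be the set of matrix sequences with $r(M_N)\to0$. It is a vector space, and it is closed under operator-norm limits that are uniform in $N$.

Fix $n,m\ge0$ and sequences of diagonal contractions $G_1,\dots,G_{n+m}$. Take smooth bumps $\chi_1,\dots,\chi_{n+m}$ of unit integral, supported on disjoint intervals arranged in decreasing order of time. Place the first $n$ in $(1/2,1)$ and the others in $(0,1/2)$. For $h>0$ and sufficiently small $\theta_k$, prescribe
\[
D^\circ(t)=\tfrac12I+\sum_k\theta_k\,\chi_k(t/h)\,G_k .
\]
By \eqref{eq:C0}, $C^\circ(h,h/2)\in\mathcal N$. Its $\theta$-derivatives of each order are bounded uniformly in $N$. The mixed derivative $\partial_{\theta_1}\cdots\partial_{\theta_{n+m}}$ at $\theta=0$ is thus a uniform limit of difference quotients, and it belongs to $\mathcal N$.

For a set $\mathcal A$ of indices, let $W_{\mathcal A}=\prod_{k\in\mathcal A}JG_k$, in increasing order of $k$. By the time-ordered expansion, the mixed derivative of $\Phi^\circ(h)$ in the variables of $\mathcal A$ is $h^{|\mathcal A|}(W_{\mathcal A}+O(h))$, uniformly in $N$. The same holds for $\Phi^\circ(h/2)$ if all indices in $\mathcal A$ exceed $n$. Otherwise that derivative is zero. Apply the product rule, divide by $h^{n+m}$ and let $h\to0$. With $\mathcal B=\{n+1,\dots,n+m\}$, we obtain
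\[
\sum_{\mathcal A\subseteq\mathcal B}W_{\{1,\dots,n\}\cup\mathcal A}\;W_{\mathcal B\setminus\mathcal A}^\top\ \in\ \mathcal N .
\]
Every term with $\mathcal A\ne\emptyset$ has fewer than $m$ factors $J^\top$. Induction on $m$, for all $n$ at once, shows that $W_{\{1,\dots,n\}}W_{\mathcal B}^\top\in\mathcal N$.

Every motif has this form up to outer diagonal contractions, which do not increase $r$. Since the sequences $G_k$ were arbitrary, the supremum of $r(W)$ over motifs of any fixed length tends to zero. Lengths above $\ell$ contribute at most $2^{-\ell}$ to \eqref{eq:eps}. Hence $\eps(J_N)\to0$, which proves Theorem~\ref{thm:iff}. \qed

\section{Proof of the stationary formula}\label{app:stat}

In this appendix, constants may also depend on $\sigma$, $C_\pi$ and $\delta$.

\paragraph{Decay of conditional responses.}
Let $P_t$ be the Markov semigroup and $\gamma=\sigma^2/(2C_\pi)$. For a $1$-Lipschitz $f$ with bounded continuous second derivatives, It\^o's formula and invariance give
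\[
\Var_\pi f-\Var_\pi P_tf=\sigma^2\int_0^t\pi(|\nabla P_sf|^2)\,ds .
\]
With \eqref{eq:PI}, this implies $\Var_\pi P_tf\le C_\pi e^{-2\gamma t}$. We also have $|\nabla P_sg|\le e^{\Lambda s}P_s|\nabla g|$, because $\Phi(s)=\partial x(s)/\partial x(0)$ has norm at most $e^{\Lambda s}$. For $\tau\ge1$ it follows that
\[
\pi(|\nabla P_\tau f|^2)\le e^{2\Lambda}\int_{\tau-1}^\tau\pi(|\nabla P_sf|^2)\,ds\le ce^{-2\gamma\tau}.
\]
Define $H^x(\tau)=\mean{\Phi(\tau)\mid x(0)}$ and $H^\phi(\tau)=\mean{D(\tau)\Phi(\tau)\mid x(0)}$. Taking $f=v^\top a$ gives
\begin{equation}\label{eq:decay}
\mean{|v^\top H^a(\tau)|^2}^{1/2}\le c\,|v|\,e^{-\gamma\tau}\qquad(\tau\ge0,\ a\in\{x,\phi\}).
\end{equation}

Apply It\^o's formula to $P_{t-s}a(x(s))$ and send the starting time to $-\infty$. This gives the It\^o integral representation $\Delta a(t)=\int_{-\infty}^tH^a(t-s)\,\xi(s)\,ds$, where $H^a$ is evaluated at the state $x(s)$. Write $\hat H^a=\int_0^\infty e^{-\mathrm i\omega\tau}H^a(\tau)d\tau$. The It\^o isometry and the equation for $\Phi$ yield
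\begin{equation}\label{eq:spec}
C^{aa'}(\omega)=\sigma^2\mean{\hat H^a\hat H^{a'\dagger}},\qquad(1+\mathrm i\omega)\hat H^x=I+J\hat H^\phi .
\end{equation}
By \eqref{eq:decay}, $C^\phi(\omega)$ and $\mean{\hat H^\phi}$ have operator norm at most $c$.

\paragraph{Reduction to a finite window.}
Let $S^a(\tau)=\diag(\mean{H^a_{ii}(\tau)})$ and set
\[
H=S^x*H^\phi-S^\phi*H^x ,
\]
where $*$ is causal convolution. By \eqref{eq:decay}, $H$ satisfies the same estimate with $\gamma/2$ in place of $\gamma$.

By stationarity, the scalar filters $\mean{R_{ii}}$, $\mean{D_iR_{ii}}$ and $\beta_i$ are convolutions on $[0,T]$, so they commute. With $k(t)=e^{-t}$ we have $\Phi=Rk$ and $S^\phi_i=\beta_iS^x_i$. Therefore
\[
H=S^x*\mean{Xk\mid x(0)} .
\]
Let $\tilde x$ start at $x(0)$ and be driven by independent noise. This pair is admissible, because \eqref{eq:PI} tensorizes with the Gaussian Poincar\'e inequality and the flow is $K$-Lipschitz. For $U(t,t')=e^{-t-t'}I$, conditional independence shows that $\mean{H(\tau)H(\tau')^\top}$ equals $\mean{XU\tilde X^\top}$ convolved in each time argument with the diagonal matrix $S^x$. Proposition~\ref{prop:core} gives
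\[
\|\mean{H(\tau)}\|_N+\|\mean{H(\tau)H(\tau')^\top}^\off\|_N\le e^{c(1+T)}\eps\qquad(\tau,\tau'\le T).
\]
Integrate this bound inside the window and use the exponential decay outside it. Taking $T$ to be a small multiple of $\log(1/\eps)$, or $T\to\infty$ if $\eps=0$, we find
\begin{equation}\label{eq:Hhat}
\|\mean{\hat H}\|_N+\|\mean{\hat H\hat H^\dagger}^\off\|_N\le e^{c(1+T)}\eps+ce^{-\gamma T/2}\le c'\eps^\alpha .
\end{equation}

\paragraph{The covariance formula.}
Let $\hat H^\zeta=\hat H^\phi-\beta(\omega)\hat H^x=S^x(\omega)^{-1}\hat H$. Since $|S^x_i(\omega)|\ge\delta$, the bound \eqref{eq:Hhat} also holds for $\hat H^\zeta$ with a larger constant. This proves (i).

Put $M=I-J_{\rm e}$. By \eqref{eq:spec}, $M\hat H^\phi=\hat H^\zeta+\beta(\omega)/(1+\mathrm i\omega)$. Multiplying by the adjoint and averaging gives
\begin{equation}\label{eq:sandwich}
\|MC^\phi(\omega)M^\dagger-\Sigma\|_N\le c\,\eps^\alpha .
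\end{equation}
The matrix $V=I+\mean{\hat H^\phi}J$ has norm at most a constant $c_1$, and $MV-I=\mean{\hat H^\zeta}J$. Set $s_0=1/(2c_1)$. If $z$ is a left singular vector of $M$ with singular value below $s_0$, then $|z^\dagger(MV-I)|\ge1/2$. There are at most $4N\|MV-I\|_N^2$ orthonormal vectors with this property, which proves (ii).

The projection $\Pi=M^+M$ therefore satisfies $\|I-\Pi\|_N\le c\,\eps^\alpha$. Hence $\|C^\phi(\omega)-\Pi C^\phi(\omega)\Pi\|_N\le c\,\eps^\alpha$. Multiplying \eqref{eq:sandwich} by $M^+$ and its adjoint, whose norms are at most $1/s_0$, proves (iii).

\paragraph{The case $\|J\|<1$.}
Here $\|\Phi(t)\|\le e^{-(1-\|J\|)t}$. The flow is a contraction and has a unique invariant law. Letting $t\to\infty$ in the variance identity gives \eqref{eq:PI} with the stated $C_\pi$.

On $L^2([0,\infty);\mathbb C^N)$ the operator $AD$ is a strict contraction. For $g=(I-AD)f$,
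\[
\operatorname{Re}\,(Rg,g)-\tfrac12\|g\|^2=\tfrac12\big(\|f\|^2-\|ADf\|^2\big)\ge0 .
\]
So the convolution $\mean{R_{ii}}$ has real part at least $1/2$. Testing on long sinusoids shows that the same is true of its symbol $(1+\mathrm i\omega)S_i^x(\omega)$. This gives the stated $\delta$ and completes the proof of Theorem~\ref{thm:stat}. \qed

\section{Proofs for random connectivity}\label{app:ens}

In both proofs we replace $J$ by the matrix obtained by clipping its singular values at $\Lambda$. This map is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. It commutes with orthogonal conjugation and is the identity on $\{\|J\|\le\Lambda\}$. The symmetry and concentration assumptions are therefore preserved.

\begin{proof}[Proof of Proposition~\ref{prop:ens}]
Fix a motif $W$ of length $n$ with deterministic gains. As a function of $J$, it is $L$-Lipschitz in Frobenius norm, where $L=n\Lambda^{n-1}$. Conjugating $J$ by a sign matrix conjugates $W$ by the same matrix. Since $N\ge3$, it follows that $\mathbb EW_{ij}=0$ for $i\ne j$. Concentration and a union bound over $j$ give $\mathbb E\,r(W)\le cL\sqrt{\log N/\nu}$.

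The function $r(W)$ is $L/\sqrt N$-Lipschitz, so
\[
\mathbb P\big(r(W)>\mathbb E\,r(W)+3L\sqrt{n/\nu}\big)\le2e^{-9nN}.
\]
It is also convex in each gain matrix separately, so its supremum over gains is attained at sign matrices. There are at most $(n+1)2^{(n+1)N}$ such motifs of length $n$. A union bound over these motifs and over all $n\ge1$ gives total probability at most $e^{-N}$. Outside this event,
\[
\eps(J)\le c\sup_{n\ge1}2^{-n}n^{3/2}\sqrt{\log N/\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hom}]
By sign symmetry, $\mean x=\mean\phi=0$ for every $J$. For a variation $\delta J$ we therefore have
\[
\mean{|\delta J\,\phi(t)|^2}=\operatorname{tr}\big(\delta J\,C^\phi(t,t)\,\delta J^\top\big)\le K\|\delta J\|_F^2 .
\]
Since $\delta x=R\,\delta A\,\phi$, the quantities $|\delta x(t)|$ and $\|\delta D(t)\|$ have $L^2$ norm at most $K\|\delta J\|_F$. So does the operator norm of the kernel of $\delta R=R(\delta A\,D+A\,\delta D)R$.

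The filter $\beta_i$ and the covariance $Z_i$ are built from $\mean{R_{ii}}$, its tame inverse, $\mean{D_iR_{ii}}$ and the second moments of $(x_i,\phi_i)$. At fixed times, both parts of $\beta_i$ and the value of $Z_i$ are therefore $K$-Lipschitz functions of $J$. By Gaussian concentration, their standard deviations are at most $KN^{-1/2}$. By permutation symmetry, their means $\beta_*$ and $Z_*$ do not depend on $i$, and $\beta_*$ is tame.

The resolvent identity and Minkowski's inequality now show that replacing $(\beta,Z)$ by $(\beta_*I,Z_*I)$ changes the covariances of \eqref{eq:lin} by at most $KN^{-1/2}$ in expected $\|\cdot\|_N$ norm. Theorem~\ref{thm:main} and Proposition~\ref{prop:ens}, with $\nu=N/(4g^2)$, complete the proof.
\end{proof}

\end{document}
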